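# Cross-Validation for Principal Curves and Manifolds

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Principal curves, manifold fitting, cross-validation, model selection, oracle inequality.

## Abstract

Cross-validation fails to choose the complexity of a fitted curve, because principal curves are saddle points of the expected squared distance. We show that changing the loss does not help. Near an admissible principal loop in the plane, squared distance is essentially the only smooth loss whose expectation is critical at the principal curves of all nearby densities.

Scoring fits in pairs does help. In our rule, the simpler of two fits decides where a held-out point is projected on the other. We prove an oracle inequality for the error on the validation sample, with constants independent of the ambient dimension. It assumes a closed target manifold and a sampling density bounded above and below. The noise must be sub-Gaussian, and both the noise and the sample spacing must be small relative to the scale on which the target and the comparison fit bend. When the best fit meets these conditions, the leading constant is $1+\varepsilon$. The remainder consists of the usual selection term, the target's departure from self-consistency, and a roughness term that no rule can remove. When the data fill a tube around the target, the only inputs to the rule are the dimension and an order of differentiability.

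## Contents

1. Introduction
2. Squared Distance is the Only Loss
3. Paired Cross-Validation
4. An Oracle Inequality
5. Automatic Choice of Complexity
6. Conclusions and Open Problems

A. Proof of Theorem 2

B. Proof of Theorem 3

## 1 Introduction

A method for fitting a curve or surface to a point cloud usually produces a whole list of fits, one for each value of a span, a penalty or a number of knots. One of them has to be chosen.

In regression this is done by holding out some of the data and taking the fit that predicts them best. The procedure needs neither the noise level nor the smoothness of the regression function, and under mild conditions cross-validation does asymptotically as well as the best fit on the list (Li (1987)). For manifold fitting the corresponding procedure breaks down. In this paper we construct a replacement.

**Principal curves and cross-validation:** Let $X$ be a random vector in $\mathbf R^D$, and let $\pi_M$ be the nearest point projection onto a set $M$. Following Hastie and Stuetzle (1989), $M$ is called *self-consistent*, or *principal*, if $E(X\mid \pi_MX)=\pi_MX$. Principal curves are critical points of $I[M]=E|X-\pi_MX|^2$.

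Duchamp and Stuetzle (1994, Theorem 3) computed the second derivative of $I$ at an admissible principal curve $\Gamma$ in the plane. For a normal variation $f$ it is

$$2\int_\Gamma \big(Qf^2-Pf'^2\big)\,ds, \tag{1}$$

where $P$ and $Q$ are positive functions determined by the moments of the density on the normal lines. Rapid oscillations therefore reduce the distance, even to held-out data. They closed their paper by asking for a well-motivated automatic choice of model complexity. They also pointed to an obstacle: (1) is positive at low frequencies, but which frequencies are low depends on the unknown curve.

**Earlier work:** Kégl et al (2000) constrain the length of the curve, and Biau and Fischer (2012) select such constraints by penalization. Their oracle inequalities concern $I$ itself, which is smallest for space-filling curves. Kirov and Slepčev (2017) use the second variation to locate the onset of overfitting under a length penalty. Gerber and Whitaker (2013) replace $I$ by an orthogonality criterion. Other selection methods are due to Meng and Eloyan (2021) and, for density ridges, to Chen et al (2015).

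Delattre and Fischer (2019) prove consistency with a data-driven length as the noise tends to zero. Divol (2021) gives an adaptive estimator for $C^2$ manifolds observed essentially without noise. The rates of Aamari and Levrard (2019), Puchkin and Spokoiny (2022) and Qiao and Yao (2026) use prescribed bandwidths. To our knowledge, no earlier rule for choosing among arbitrary fits to noisy data has an oracle inequality for the error relative to the underlying manifold.

**Summary of results:**

1. Near an admissible principal loop, a smooth loss whose expectation is critical at the principal curves of all nearby densities is a multiple of squared distance plus a function of the observation. The saddle cannot be removed by changing the loss (Theorem 1).

2. There is a simple score for one set relative to another, under which no closed set beats a self-consistent set in expectation (Proposition 1).

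3. The resulting selection rule satisfies an oracle inequality. Under sub-Gaussian noise it holds for admissible fits. Under bounded noise it holds for arbitrary closed sets, with one extra term. The remainder involves the shapes only of the comparison fit and the fits that precede it (Theorem 2).

4. For a closed target manifold, a sampling density bounded above and below, and small noise, the fits can be screened and ordered so that the remainder is explicit. If the best fit passes the screening and bends slowly relative to the noise and the sample spacing, the leading constant is $1+\varepsilon$ (Theorem 3). If the data fill a tube, nothing has to be tuned (Corollary 1).

5. One term of the remainder does not tend to zero when the noise level is fixed. In general, no rule can improve its order in the noise level (Example 3).

Result (3) overcomes the obstacle mentioned above. The rule competes with the fits in the low frequency part of the list without being told where that part ends.

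**Notation and conventions:** For a nonempty closed set $N$, $\pi_N$ is a Borel choice of nearest point. A *closed manifold* is a compact embedded submanifold of $\mathbf R^D$ without boundary, of class at least $C^2$ and dimension less than $D$. The orthogonal projector onto its tangent space at $a$ is $P_a$.

The *reach* $\tau$ of a closed manifold $N$ is the largest number such that points at distance less than $\tau$ from $N$ have a unique nearest point. If $v$ is normal at $a$ and $|v|<\tau$, then $\pi_N(a+v)=a$. For $a,a'\in N$,

$$|(\mathrm{Id}-P_a)(a'-a)|\le \frac{|a'-a|^2}{2\tau},\qquad |P_a-P_{a'}|\le\frac{|a-a'|}{\tau}. \tag{2}$$

The first inequality characterizes the reach (Federer (1959), Theorem 4.18). For the second see Boissonnat et al (2019). Single bars denote Euclidean and operator norms.

The *candidates* $M_1,\dots,M_m$ are nonempty closed sets, with projections $\pi_1,\dots,\pi_m$. They may come from a training sample, on which we condition. The *validation sample* $X_1,\dots,X_n$, $n\ge2$, consists of independent copies of $X$, independent of the candidates. For functions $U,V$ of $X$ we write

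$$\langle U,V\rangle=\frac1n\sum_i U(X_i)\cdot V(X_i),\qquad \|U\|^2=\langle U,U\rangle .$$

## 2 Squared Distance is the Only Loss

Many losses are minimized in expectation by the mean of a distribution. One might hope that principal curves allow similar freedom, and that some other loss turns the saddle into a minimum. We show that this is not so.

Let $\Omega\subset\mathbf R^2$ be a compact annular region with smooth boundary. Let $\Gamma$ be a smooth loop with arc length parameterization $\mathbf x(s)$, Frenet frame $(\mathbf T,\mathbf N)$ and curvature $\kappa$. It is *admissible* if every point of $\Omega$ has a unique nearest point on $\Gamma$, and the resulting normal coordinates $x=\mathbf x(s)+v\mathbf N(s)$ map $\Omega$ diffeomorphically onto a set $\{v_-(s)\le v\le v_+(s)\}$, with $v_-<0<v_+$ smooth. This is an open condition on $\Gamma$.

The area element is $J\,ds\,dv$ with $J=1-\kappa v>0$. Thus $\Gamma$ is principal for a smooth density $p$ on $\Omega$ exactly when

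$$\int vp\,J\,dv=0\quad\text{for all } s. \tag{3}$$

Fix a smooth positive density $p_0$ on $\Omega$ with an admissible principal loop $\Gamma_0$. Write nearby loops as normal graphs $\Gamma_\varphi$ over $\Gamma_0$. A loss $\ell(x,\Gamma)$ is *smooth* if $\ell(x,\Gamma_{\varphi+t_1\psi_1+t_2\psi_2})$ is always a $C^\infty$ function of $(x,t_1,t_2)$. The loss may depend on the whole curve, so smooth penalties are included. Neighborhoods refer to the $C^\infty$ topology.

**Theorem 1.** *Let $\ell$ be a smooth loss. Suppose that for all $(p,\Gamma)$ near $(p_0,\Gamma_0)$ such that $\Gamma$ is principal for $p$, the loop $\Gamma$ is a critical point of $E_p\,\ell(X,\cdot)$. Then there are a constant $c$ and a function $\ell_0$ such that*

$$\ell(x,\Gamma)=c\,\operatorname{dist}(x,\Gamma)^2+\ell_0(x)$$

*for all $x\in\Omega$ and all $\Gamma$ near $\Gamma_0$. Hence either $\ell$ does not depend on $\Gamma$ near $\Gamma_0$, or $\Gamma_0$ is a saddle point of $E_{p_0}\ell(X,\cdot)$.*

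The first step of the proof is an instance of Osband's principle (Osband (1985), Fissler and Ziegel (2016)).

*Proof.* For $\Gamma$ near $\Gamma_0$, let $p_\Gamma$ be the density proportional to $p_0\,(1-v\,w(s))$, where

$$w=\frac{\int vp_0J\,dv}{\int v^2p_0J\,dv}.$$

It satisfies (3), and it tends to $p_0$ as $\Gamma\to\Gamma_0$. If $q$ is any smooth function satisfying (3), then $\Gamma$ is also principal for the normalization of $p_\Gamma+\epsilon q$, for small $\epsilon$. Consequently the derivative $\dot\ell(x)$ along any variation of $\Gamma$ is orthogonal in $L^2(\Omega)$ to all such $q$.

Take $q=\dot\ell-v\,a(s)$ with $a=\int v\dot\ell J\,dv/\int v^2J\,dv$. This $q$ satisfies (3), so it is orthogonal both to $\dot\ell$ and to $v\,a(s)$. Hence $q=0$, and

$$\dot\ell=v\,a(s).$$

Now consider a two-parameter family through $\Gamma$, with velocities $f_i\mathbf N+e_i\mathbf T$ at $t=0$. Differentiating $x=\mathbf x(s,t)+v\mathbf N(s,t)$ with $x$ fixed gives

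$$\partial_iv=-f_i,\qquad \partial_is=\frac{vf_i'}{1-\kappa v}-e_i .$$

Since $\partial_i\ell=v\,a_i(s,t)$, we have at $t=0$

$$\partial_2\partial_1\ell=-f_2a_1+v\,(\partial_2a_1-e_2a_1')+\frac{v^2}{1-\kappa v}\,f_2'a_1' .$$

This expression is symmetric in the two indices. The functions $1$, $v$ and $v^2/(1-\kappa v)$ are linearly independent on each normal segment, so

$$f_2a_1=f_1a_2,\qquad f_2'a_1'=f_1'a_2' .$$

Choose $f_2=1$ and let $f_1$ be arbitrary. The second identity shows that $a_2$ is a constant, say $-2c(\Gamma)$. The first gives $a_1=-2c(\Gamma)f_1$. Along every variation, therefore,

$$\partial\ell=c(\Gamma)\,\partial(v^2).$$

Evaluating this identity at a point where $vf\neq0$ shows that $c$ is smooth along the family. Equating mixed derivatives once more gives $f_1\,\partial_2c=f_2\,\partial_1c$ on $\Gamma$. Taking $f_1,f_2$ linearly independent, we see that all directional derivatives of $c$ vanish. On a convex neighborhood of $\varphi=0$, it follows that $c$ is constant and that $\ell-cv^2$ does not depend on the loop.

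Finally, (1) is positive for $f=1$ and negative for rapidly oscillating $f$. ∎

## 3 Paired Cross-Validation

### 3.1 Informal Discussion

Consider a nearly straight principal curve, and a competitor that is the graph of a small function $f$ over it. Take an observation at height $v$ above the point $s$.

If we compare the observation with the point of the competitor above $s$, its squared residual increases by $f^2$ on average, just as in regression. But projection lets its foot slide along the competitor by about $vf'$, and this saves about $v^2f'^2$. These are the two terms of (1). A held-out point still takes part in its own fit, because it chooses its own foot.

The squared distance between the projections of the observation on the two curves is about $f^2+v^2f'^2$. Sliding is therefore an error, although cross-validation counts it as a gain. This suggests letting another curve choose the foot, and charging for the slide.

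### 3.2 Formal Definition of the Rule

**Definition 1.** *The paired score of a closed set $N'$ relative to a closed set $N$ is*

$$\mathrm{CV}(N'\mid N)=\|X-\pi_{N'}\pi_NX\|^2+\|\pi_{N'}X-\pi_{N'}\pi_NX\|^2 .$$

Notice that $\mathrm{CV}(N\mid N)$ is the ordinary held-out squared distance.

**Proposition 1.** *Let $E|X|^2<\infty$. If $N$ is self-consistent, then for every nonempty closed set $N'$*

$$E\,\mathrm{CV}(N'\mid N)-E\,\mathrm{CV}(N\mid N)\ \ge\ \tfrac12E|\pi_{N'}X-\pi_NX|^2 .$$

*Conversely, let $N$ be a smooth closed manifold, and let $\operatorname{dist}(X,N)$ be bounded by a constant smaller than its reach. If the left side is nonnegative for all $N'$, then $N$ is self-consistent.*

*Proof.* Put $Y=\pi_NX$. If $E(X\mid Y)=Y$, the left side equals

$$E|\pi_{N'}Y-Y|^2+E|\pi_{N'}X-\pi_{N'}Y|^2,$$

which is at least the right side.

For the converse, let $N'$ be the graph of $tf$, where $f$ is a smooth normal field. By the implicit function theorem, $\pi_{N'}X-Y=O(t)$ and $\pi_{N'}Y-Y=tf(Y)+O(t^2)$, uniformly. The left side is then $-2t\,E[(X-Y)\cdot f(Y)]+O(t^2)$. So the normal field $E(X-Y\mid Y)$ is orthogonal to every $f$, and vanishes. ∎

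The principal manifold is unknown, so in each pair of candidates we let the simpler one stand in for it. Suppose the list is ordered from simple to complex.

**Definition 2.** *For $j\le k$ put*

$$S(j,k)=\mathrm{CV}(M_j\mid M_j)-\mathrm{CV}(M_k\mid M_j),\qquad S(k,j)=-S(j,k).$$

*Paired cross-validation selects an index $\hat\jmath$ minimizing $\max_kS(j,k)$. When it is applied to a sublist, both indices range over that sublist.*

Computing $\hat\jmath$ requires only the projection maps.

**Remark 1.** The smoothing step of the Hastie–Stuetzle algorithm also holds the projection fixed, but takes it from the current iterate. Minimizing the worst pairwise comparison is a device of Birgé (2006) and Baraud et al (2017). Goldenshluger and Lepski (2011) compare linear smoothers by composing them.

## 4 An Oracle Inequality

Let $M$ be a nonempty compact set, the *target*. Put

$$Y=\pi_MX,\qquad Z=X-Y,\qquad \eta=\|E(Z\mid Y)\| .$$

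Thus $\eta=0$ when $M$ is principal, but we do not require this. We assume that for some $\sigma>0$ and all $v\in\mathbf R^D$,

$$E\big[\exp\big(v\cdot(Z-E(Z\mid Y))\big)\,\big|\,Y\big]\le\exp(\sigma^2|v|^2/2). \tag{4}$$

This holds if $|Z|\le\sigma$. In general $\sigma$ measures the noise in a single direction, and can be much smaller than $|Z|$. The noise law may vary arbitrarily with $Y$.

Two measures of the error of a candidate are

$$A_j=\|\pi_jY-Y\|^2,\qquad L_j=\|\pi_jX-Y\|^2 .$$

The first is the mean squared distance from the target points to $M_j$. The second is the mean squared error of the fitted values, and $A_j\le L_j$. The first is not adequate by itself, since it vanishes for a space-filling curve. We use

$$R_j=\max\{A_j,\ L_j/2\},\qquad R_*=\min_jR_j .$$

Then $R_j\le L_j\le2R_j$, and $R_j=A_j$ when there is little sliding.

**Definition 3.** *Let $b_j=\max_i\operatorname{dist}(X_i,M_j)$. A candidate is $b$-admissible if it is a closed manifold with reach at least $8b$, and $b_j\le b$.*

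**Definition 4.** *The slip of $M_j$ relative to a comparison candidate $M_o$ is*

$$s_{jo}=3\|\pi_jX-\pi_jY\|+\|\pi_oX-\pi_o\pi_jX\| .$$

Both terms measure motion along a candidate. In the picture of Section 3.1, with $M_o$ equal to the target, $s_{jo}^2$ is of the order of $\int Pf'^2$, while $A_j$ is about $\int Qf^2$. The condition $s_{jo}\le\gamma\sqrt{L_j}$, with $\gamma$ small, thus expresses that the error of $M_j$ has low frequency.

**Theorem 2.** *Assume (4). Let $0<\delta<1$, $u=\log(m^2/\delta)$ and $\nu=\eta+\sigma\sqrt{2u/n}$. Each of the following holds with probability at least $1-\delta$.*

*(i) For every $b\ge\max_i|Z_i|$, every sublist $\mathcal J$ of $b$-admissible candidates, every $o\in\mathcal J$ and every $0<\gamma\le1/32$, the index selected from $\mathcal J$ satisfies*

$$R_{\hat\jmath}+R_*\le(2+106\gamma)R_o+\frac9\gamma(H+\nu)^2, \tag{5}$$

*where*

$$H=\max_{j\in\mathcal J,\ j\le o}\big(s_{jo}-\gamma\sqrt{L_j}\big)_+ .$$

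*(ii) If $|Z|\le\sigma$ almost surely, then (5) holds for the full list of arbitrary closed sets, for all $o$ and $0<\gamma\le1/32$, provided that $\|E(Z\mid\pi_jX)\|$ is added to $s_{jo}$.*

The proof is given in Appendix A.

If $M_o$ is the best candidate, (5) bounds $R_{\hat\jmath}$ by $(1+106\gamma)R_*$ plus the remainder. The candidates after $M_o$ affect the remainder only through their number, however badly they overfit.

**Example 1.** Let $M_1=M$ be an admissible principal loop in the plane, with $|Z|\le\sigma$. Let $M_2$ be a small, rapidly oscillating perturbation of it. By (1), ordinary cross-validation prefers $M_2$ with probability tending to one.

Apply Theorem 2(ii) with $o=1$. Here $H=\eta=R_o=0$, so with probability at least $1-\delta$,

$$R_{\hat\jmath}\le 576\,\frac{\sigma^2\log(m^2/\delta)}{n}.$$

This remains true whatever else is appended to the list, including curves that interpolate the training data.

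**Remark 2.** Crude candidates at the start of the list can make $H$ large, and they can mislead the rule. For the uniform density on a thin annulus, a line through the center is self-consistent. By Proposition 1, no later candidate beats it in expectation. The screening in the next section removes such candidates.

## 5 Automatic Choice of Complexity

We now order the candidates by their geometry. No assumption is made about how they were produced.

### 5.1 Ordering and Screening

**Definition 5.** *Let $N$ be a closed manifold of class $C^k$, $k\ge2$. Its radius $r_k(N)$ is the supremum of the numbers $r$, not exceeding the reach, with the following property. For every $a\in N$, the manifold contains a graph*

$$\{a+v+\varphi_a(v):v\in T_aN,\ |v|<r\},$$

*where $\varphi_a$ takes values in the normal space at $a$, $\varphi_a(0)=0$, $D\varphi_a(0)=0$, and $|D^i\varphi_a|\le r^{1-i}$ for $2\le i\le k$.*

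Fix the dimension $d$ and an integer $K\ge2$. The *rule at level $b$* has three steps:

1. Keep the $b$-admissible candidates of dimension $d$ and class $C^K$.
2. Order them by decreasing $r_K$, breaking ties by the original order.
3. Apply paired cross-validation.

If no candidate is kept, the choice is arbitrary.

**Theorem 3.** *Let $\alpha\ge1$ and $0<\varepsilon\le1$. There are constants $0<c\le1/8$ and $C$, depending only on $d,K,\alpha,\varepsilon$, with the following property.*

*Let $M$ be a closed $d$-dimensional manifold of class $C^\beta$, where $\beta$ is an integer with $2\le\beta\le K$. Assume (4), and assume that the density of $Y$ with respect to normalized volume on $M$ lies between $1/\alpha$ and $\alpha$. Put $h_n=(\operatorname{vol}(M)\log n/n)^{1/d}$.*

*With probability at least $1-2\delta-1/n$, the following holds for every $b$ and every candidate $M_o$ that is a closed $d$-dimensional $C^K$ manifold. If*

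$$\max_i|Z_i|\le b,\qquad b_o\le b,\qquad b+\sigma+h_n\le c\,\min\{r_\beta(M),r_K(M_o)\}, \tag{6}$$

*then the rule at level $b$ satisfies*

$$R_{\hat\jmath}+R_*\le(2+\varepsilon)R_o+C\Big\{\eta^2+\sigma^2\omega^2+\frac{\sigma^2\log(m/\delta)}n\Big\}, \tag{7}$$

*where*

$$\omega=\Big(\frac{\sigma+h_n}{r_\beta(M)}\Big)^{\beta-1}+\Big(\frac{\sigma+h_n}{r_K(M_o)}\Big)^{K-1}.$$

The proof is given in Appendix B.

The rule does not use $\sigma$, $\beta$, $\alpha$ or $\varepsilon$, and the constants do not depend on $D$. The bound (7) is the same for every $b$ allowed by (6), so $b$ does not have to balance bias against variance. If the best candidate satisfies (6), then $R_{\hat\jmath}$ is at most $(1+\varepsilon)R_*$ plus the remainder.

**Example 2.** To see the size of the remainder, let $M$ be fixed and principal. Suppose that the best candidate has the scaling familiar from regression, with bandwidth $h\to0$:

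$$R_*\asymp h^{2\beta}\asymp\frac{\sigma^2}{nh^d},\qquad r_K(M_o)^{1-K}=O(h^{\beta-K}),\qquad \sigma+h_n=O(h).$$

Then $\omega=O(h^{\beta-1})$, and the expression in braces in (7) is

$$R_*\cdot O\big(\sigma^2/h^2+h^d\log(m/\delta)\big).$$

Suppose also that $\sigma/h\to0$ and $h^d\log m\to0$, and that the first two conditions in (6) hold with $b=O(h)$. Then $R_{\hat\jmath}/R_*\to1$ in probability. The condition $\sigma/h\to0$ is the long wavelength condition of Duchamp and Stuetzle, and it is required of the best candidate only.

### 5.2 Choosing the Level from the Data

Among the candidates that are closed $d$-dimensional $C^K$ manifolds, define

$$\hat b=6\min\{b_j:\ \operatorname{reach}(M_j)\ge3b_j\},$$

with $\hat b=0$ if the set is empty. The rule at level $\hat b$ has no inputs other than $d$ and $K$.

**Corollary 1.** *In the setting of Theorem 3, suppose that $X$ takes values in the tube $\Omega=\{x:\operatorname{dist}(x,M)\le\sigma\}$, and that its law is at least $c_0>0$ times the uniform law on $\Omega$. With probability at least*

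$$1-2\delta-1/n-m\exp(-c_09^{-D}n),$$

*the rule at level $\hat b$ satisfies (7) for every closed $d$-dimensional $C^K$ candidate $M_o$ that passes within $\sigma$ of each point of $M$ and satisfies*

$$13\sigma+h_n\le c\,\min\{r_\beta(M),r_K(M_o)\}.$$

*Proof.* Let $N$ be a closed manifold, and put $s=\frac13\min\{\sigma,\operatorname{reach}(N)\}$. Every ball of radius $3s$ contains an open ball of radius $s$ whose points are farther than $s$ from $N$. Indeed, if the center is at distance less than $2s$ from $N$, move it along a normal ray until the distance is $2s$.

The tube $\Omega$ is a union of balls of radius $3s$. A maximal disjoint family of these has at least $3^{-D}$ of the volume of $\Omega$. It follows that

$$\Pr(\operatorname{dist}(X,N)>s)\ge c_09^{-D}.$$

Outside an event of probability $m\exp(-c_09^{-D}n)$, every candidate that is a closed manifold therefore has $3b_j>\min\{\sigma,\operatorname{reach}(M_j)\}$. Those entering the definition of $\hat b$ have $b_j>\sigma/3$. Since $b_o\le2\sigma$, the candidate $M_o$ is one of them. Thus $2\sigma<\hat b\le12\sigma$, and (6) holds with $b=\hat b$. ∎

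### 5.3 The Roughness Term is Necessary

For $\beta=K$ and radii of order one, the term $\sigma^2\omega^2$ stays of order $\sigma^{2K}$ as $n\to\infty$. The reason is that a distribution can have several principal curves, as the oscillating solutions of Duchamp and Stuetzle show. Here is an explicit closed example.

**Example 3.** For a large integer $k$ put

$$t=k^{-K},\qquad a=\Big(\frac{\tan t}{k\tan kt}\Big)^{1/2},\qquad \lambda=a\tan kt,$$

so that $a\sim1/k$ and $\lambda\sim k^{-K}$. In $\mathbf C^2=\mathbf R^4$ consider the loops

$$\Gamma_\pm(s)=(e^{is},\pm\lambda e^{iks}).$$

Their derivatives up to order $K$ are bounded uniformly in $k$, and their chords are at least as long as those of the unit circle. By Federer's characterization in (2), their reaches are bounded below. Hence so are their radii $r_K$.

Let $U$ be uniform on the circle and let $\xi$ be an independent symmetric sign. Put

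$$X=\Gamma_+(U)+\xi\,\big(-i\tan t\;e^{iU},\ ia\,e^{ikU}\big).$$

The second term has constant length $\sigma\sim1/k$. It is normal to $\Gamma_+$, because $\tan t=k\lambda a$. So $\Gamma_+$ is principal, and (4) holds.

With $T=U-\xi t$, which is uniform and independent of $\xi$, we can write

$$X=\Big(\frac{e^{iT}}{\cos t},\ \frac{i\xi a\,e^{ikT}}{\cos kt}\Big).$$

This law is invariant under a change of sign of the second coordinate. Hence $\Gamma_-$ is principal as well, with the same $\sigma$.

Every point of either loop is at distance at least $\lambda$ from the other. To see this, compare second coordinates when the parameters differ by at most $1/k$, and first coordinates otherwise.

Now let the list consist of these two loops. Any rule picks one of them with probability at least $1/2$; take the other as the target. Then $R_*=\eta=0$, whereas $R_{\hat\jmath}\ge\lambda^2\sim\sigma^{2K}$ with probability at least $1/2$, for every $n$.

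## 6 Conclusions and Open Problems

The failure of cross-validation for principal curves comes from scoring each curve by itself. Theorem 1 shows that, for planar loops, no smooth loss removes it. Comparing fits in pairs restores an oracle inequality. For closed manifolds observed with small noise that fills a tube, this gives an automatic choice of complexity of the kind Duchamp and Stuetzle asked for.

The guarantee has limits. It concerns the error at the validation points. It does not give consistency at a fixed noise level, and Example 3 shows that consistency is impossible under our assumptions.

Theorem 2(ii) applies to arcs, meshes and sets with corners, but we have not bounded its remainder for them. It would be useful to extend Theorem 3 to manifolds with boundary and to noise comparable with the reach. We also do not know whether a leave-one-out version of the rule has the same properties.

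## A Proof of Theorem 2

### A.1 Two Estimates for Projections

**Lemma 1.** *Let $N$ be a closed manifold with reach $\tau$. If $\operatorname{dist}(x,N)+\operatorname{dist}(y,N)+|x-y|\le\tau$, then*

$$|\pi_Nx-\pi_Ny|\le2\,|P_{\pi_Ny}(x-y)| .$$

*Proof.* Put $t=\pi_Nx-\pi_Ny$. Then

$$|t|^2=t\cdot(\pi_Nx-x)+t\cdot(x-y)+t\cdot(y-\pi_Ny).$$

The vectors $\pi_Nx-x$, $y-\pi_Ny$ and $(\mathrm{Id}-P_{\pi_Ny})(x-y)$ are each normal to $N$ at an endpoint of the chord $t$. Their lengths sum to at most $\tau$. By (2),

$$|t|^2\le|t|\,|P_{\pi_Ny}(x-y)|+|t|^2/2 . \qquad ∎$$

Fix two candidates $M_j,M_k$, and write $g(a)=\pi_ka-a$. For an observation $x=y+z$ with $y=\pi_Mx$, put

$$p=\pi_jy,\qquad p'=\pi_jx,\qquad t=p'-p,$$

and let $e_j=|\pi_jx-y|$ and $e_k=|\pi_kx-y|$. For arbitrary closed sets, the definition of a nearest point gives

$$|t|\le2e_j,\qquad |g(p)|\le e_j+e_k,\qquad|g(p')|\le e_j+e_k. \tag{8}$$

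Suppose now that both candidates are $b$-admissible, that $x$ is a validation point, and that $|z|\le b$. The points $x,y,p',p$ then lie within $b,2b,2b,4b$, respectively, of either candidate. Applying Lemma 1 first to $(x,y)$ and then to $(p',p)$ gives

$$|t|\le2|P_pz|\le2b,\qquad|\pi_kp'-\pi_kp|\le2|t|, \tag{9}$$

where $P_p$ refers to $M_j$.

**Lemma 2.** *Under these assumptions, $|z\cdot(g(p')-g(p))|\le3|t|(e_j+e_k)$.*

*Proof.* Put $q=\pi_kp$, $q'=\pi_kp'$ and $a=\pi_kx$. Then $g(p')-g(p)=(q'-q)-t$.

Write $z=(x-p')+(p'-y)$. The first vector is normal to $M_j$ at $p'$ and has length at most $b$. By (2) and (8),

$$|z\cdot t|\le\tfrac1{16}|t|^2+e_j|t|\le\tfrac98e_j|t| .$$

Next write $z=(x-a)+(a-y)$, where $x-a$ is normal to $M_k$ at $a$. Split $x-a$ into its tangent and normal parts at $q'$, and use both inequalities in (2):

$$|(x-a)\cdot(q'-q)|\le\tfrac18|q'-q|\big(|a-q'|+\tfrac12|q'-q|\big).$$

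Here $|a-q'|\le2|a-p'|\le2(e_j+e_k)$ and $|q'-q|\le2|t|\le4e_j$. The right side is therefore at most $|t|(e_j+e_k/2)$.

Finally, $|(a-y)\cdot(q'-q)|\le2e_k|t|$. Adding the three bounds proves the lemma. ∎

### A.2 The Noise Term

Put $\lambda_j=3\|\pi_jX-\pi_jY\|$ in case (i), and $\lambda_j=\|E(Z\mid\pi_jX)\|$ in case (ii). We claim that with probability at least $1-\delta$, all pairs $j<k$ under consideration satisfy

$$|\langle Z,\ \pi_k\pi_jX-\pi_jX\rangle|\le(\lambda_j+\nu)\big(\sqrt{L_j}+\sqrt{L_k}\big). \tag{10}$$

In case (i), condition on $Y_1,\dots,Y_n$. This fixes the vectors $g(\pi_jY_i)$. By (4) and the Cauchy–Schwarz inequality,

$$|\langle Z,g(\pi_jY)\rangle|\le\nu\,\|g(\pi_jY)\|$$

except with probability $2e^{-u}$. A union bound over all pairs in the full list costs at most $m^2e^{-u}=\delta$. The resulting event does not depend on $b$ or $\mathcal J$. On it, (10) follows from (8) and Lemma 2.

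In case (ii), condition instead on $\pi_jX_1,\dots,\pi_jX_n$. Hoeffding's inequality gives

$$|\langle Z-E(Z\mid\pi_jX),\ g(\pi_jX)\rangle|\le\sigma\sqrt{2u/n}\;\|g(\pi_jX)\|$$

except with probability $2e^{-u}$. Now use (8) and the same union bound.

### A.3 Comparison with the Candidate $M_o$

For $j<k$ put $W=\pi_k\pi_jX$ and

$$L_{k|j}=\|W-Y\|^2+\|\pi_kX-W\|^2 .$$

Expanding the squares in Definition 1 gives the identity

$$S(j,k)=L_j-L_{k|j}+2\langle Z,W-\pi_jX\rangle. \tag{11}$$

Since $W$ takes values in $M_k$, we have $L_{k|j}\ge A_k$. The triangle inequality gives $L_{k|j}\ge L_k/2$, and also an upper bound. With $w=\|\pi_kX-W\|$,

$$R_k\le L_{k|j}\le L_k+2w\sqrt{L_k}+2w^2. \tag{12}$$

Fix $o$ and let $k$ be any index in the sublist. Put $j=\min(k,o)$, and

$$\zeta=s_{jo}+\nu,\qquad\varrho=\sqrt{L_o}+\sqrt{L_k},\qquad\Delta=H+\nu .$$

In case (ii), $s_{jo}$ includes the extra term.

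If $k>o$, apply (10), (11) and the lower bound in (12) to the pair $(o,k)$. If $k<o$, apply (10), (11) and the upper bound in (12) to the pair $(k,o)$, and use $L_k\ge R_k$. In both cases, and trivially for $k=o$,

$$S(o,k)\le L_o-R_k+2\zeta\varrho+2\zeta^2 .$$

By the definition of $H$ we have $\zeta\le\gamma\varrho+\Delta$. Therefore

$$2\zeta\varrho+2\zeta^2\le(3\gamma+4\gamma^2)\varrho^2+(\gamma^{-1}+4)\Delta^2\le4\gamma\varrho^2+2\Delta^2/\gamma .$$

Since $\varrho^2\le2L_o+4R_k$, we obtain

$$S(o,k)\le B-(1-16\gamma)R_k,\qquad\text{where } B=(1+8\gamma)L_o+2\Delta^2/\gamma .$$

Antisymmetry of $S$ and the definition of $\hat\jmath$ now give

$$(1-16\gamma)R_{\hat\jmath}-B\le S(\hat\jmath,o)\le\max_kS(\hat\jmath,k)\le\max_kS(o,k)\le B-(1-16\gamma)R_* .$$

As $\gamma\le1/32$, it follows that

$$R_{\hat\jmath}+R_*\le2(1+48\gamma)L_o+8\Delta^2/\gamma. \tag{13}$$

It remains to replace $L_o$ by $R_o$. We have $\sqrt{L_o}\le\sqrt{A_o}+s_{oo}/3$ and $s_{oo}\le\gamma\sqrt{L_o}+\Delta$. Hence

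$$L_o\le\frac{(1+\gamma)A_o+(1+\gamma^{-1})\Delta^2/9}{(1-\gamma/3)^2}\le(1+2\gamma)R_o+\frac{\Delta^2}{8\gamma}.$$

Substituting this into (13) yields (5). ∎

## B Proof of Theorem 3

We must bound $H$. The slip of a candidate is controlled by its angle with the target, and an interpolation inequality controls the angle by the distance. In Sections B.1 and B.2, all constants depend only on $d$, $K$ and $\alpha$.

By (6), the candidate $M_o$ survives the screening. Put

$$r'=r_\beta(M)/2,\qquad r''=r_K(M_o)/2,\qquad r=\min(r',r'').$$

Then $M$ has the graphs of Definition 5 with radius $r'$. Every retained $M_j$ with $j\le o$ has them with radius $r''$.

### B.1 The Sample Points

Let $a\in M$. By (2), the projection $P_a$ is injective on $M\cap B(a,r'/4)$. Hence $M\cap B(a,r'/8)$ lies in the graph of $\varphi_a$. For $s\le r'/8$, the volume of $M\cap B(a,s)$ therefore lies between two constant multiples of $s^d$.

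Partition $M$ into the Voronoi cells of a maximal $C_1h_n$-separated set. We may assume that $C_1h_n\le r'/64$, since otherwise (6) cannot hold for small $c$. If $C_1$ is large enough, every cell has probability at least $24\log n/n$.

By Chernoff's bound, with probability at least $1-1/n$ every cell contains between half and twice its expected number of the $Y_i$. Cells have diameter at most $2C_1h_n$. On this event, for all $a\in M$ and $4C_1h_n\le s\le r'/16$,

$$\#\{i:Y_i\in B(a,s)\}\asymp \frac{ns^d}{\operatorname{vol}(M)}. \tag{14}$$

### B.2 Angles

Let $N=M_j$ be retained, with $j\le o$. For $y\in M$ put

$$\theta_j(y)=|P^M_y-P^N_{\pi_jy}|,$$

where the superscripts indicate the manifold. Each $Y_i$ is within $2b$ of $N$. By (14), every point of $M$ is within $\rho=2b+4C_1h_n$ of $N$.

The second bound below is a sampling inequality of the kind used in scattered data approximation (Narcowich et al (2005)).

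**Lemma 3.** *There are constants $c_1,C_2$ such that, if (14) holds, $\rho\le c_1r$ and $C_2h_n\le h\le c_1r$, then*

$$\sup\theta_j\le5\sqrt{\rho/r},\qquad\|\theta_j(Y)\|^2\le C_2\big(A_j/h^2+\omega_h^2\big),$$

*where $\omega_h=(h/r')^{\beta-1}+(h/r'')^{K-1}$.*

*Proof.* Let $e$ be a unit tangent vector at $y\in M$. Put $s=\sqrt{\rho r}$ and $y'=y+se+\varphi_y(se)$. The chord $\pi_jy'-\pi_jy$ differs from $se$ by at most $5\rho/2$, so its length is at most $2s$. By (2), its component normal to $N$ at $\pi_jy$ is at most $2\rho$.

The corresponding component of $e$ is thus at most $9\rho/(2s)$. The two tangent spaces have the same dimension, so the first bound follows.

For the second bound, fix $a\in M$ and put $T=T_aM$. The tangent space of $N$ at $\pi_ja$ makes a small angle with $T$. By the inverse function theorem, the local graph of $N$ at $\pi_ja$ can be rewritten as a graph $a+v+\tilde\varphi(v)$ over $\{v\in T:|v|\le r''/4\}$, with

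$$|\tilde\varphi(0)|\le C\rho,\qquad|D\tilde\varphi|\le C,\qquad|D^K\tilde\varphi|\le C(r'')^{1-K}.$$

Put $\psi=\tilde\varphi-\varphi_a$. For $|v|\le h$ we have $|\psi(v)|\le C(\rho+h)\le r/8$. Let $y=a+v+\varphi_a(v)$. We claim that

$$|\psi(v)|\le2\operatorname{dist}(y,N),\qquad\theta_j(y)\le|D\psi(v)|+2|\psi(v)|/r. \tag{15}$$

The point $y+\psi(v)\in N$ is within $2|\psi(v)|$ of $\pi_jy$. By (2), the component of $\psi(v)$ normal to $N$ at $\pi_jy$ is at most $\operatorname{dist}(y,N)+2|\psi(v)|^2/r$. Since $\psi(v)\perp T$, its tangent component is at most

$$\big(\theta_j(y)+|y-a|/r\big)|\psi(v)|\le|\psi(v)|/4 .$$

This proves the first part of (15). The tangent projectors of the two graphs above $v$ differ by at most $|D\psi(v)|$. Together with (2), this proves the second part.

Let $q$ be the Taylor polynomial of $\tilde\varphi$ of degree $K-1$, minus that of $\varphi_a$ of degree $\beta-1$. On $|v|\le h$,

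$$|\psi-q|+h|D\psi-Dq|\le Ch\omega_h .$$

Put $q_*=\max_{|v|\le h}|q(v)|$. Markov's inequality on a ball (Kellogg (1928)), applied to the component of $q$ in each direction, gives $|Dq|\le K^2q_*/h$. By (15),

$$\theta_j\le C(q_*/h+\omega_h)\quad\text{on }M\cap B(a,h).$$

The same gradient bound shows that $|q|\ge q_*/2$ on some ball of radius $h/(4K^2)$ inside $\{|v|\le h\}$. By (14), at least a constant multiple of $nh^d/\operatorname{vol}(M)$ of the points $Y_i$ lie on the graph above this ball. They belong to $B(a,2h)$, and by (15) each of them satisfies

$$q_*\le4\operatorname{dist}(Y_i,N)+Ch\omega_h .$$

Square this inequality, average over these points, and use the upper bound in (14). The result is

$$\sum_{Y_i\in B(a,h)}\theta_j(Y_i)^2\le C\sum_{Y_i\in B(a,2h)}\Big(\frac{\operatorname{dist}(Y_i,N)^2}{h^2}+\omega_h^2\Big).$$

Now sum over a maximal $h$-separated set of points $a\in M$. The balls $B(a,h)$ cover $M$, and the balls $B(a,2h)$ have bounded overlap on $M$. ∎

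### B.3 The Slip

Put $t_j=\pi_jX-\pi_jY$. Since $Z$ is normal to $M$ at $Y$, (9) gives $|t_j|\le2|GZ|$ at each validation point, where

$$G=P^{M_j}_{\pi_jY}(\mathrm{Id}-P^M_Y).$$

The matrix $G$ is a function of $Y$. Its rank is at most $d$, and its norm is at most $\theta_j(Y)\le1$.

We bound $GZ$ by Gaussian linearization, as in Hsu et al (2012). Let $Z'=Z-E(Z\mid Y)$, and let $\xi$ be an independent standard Gaussian vector. By (4),

$$\begin{aligned}
E\big[e^{|GZ'|^2/(4\sigma^2)}\,\big|\,Y\big]
&=E\big[e^{\xi\cdot GZ'/(\sqrt2\sigma)}\,\big|\,Y\big]\\
&\le E\big[e^{|G^{\mathsf T}\xi|^2/4}\,\big|\,Y\big]\le e^{d\,\theta_j(Y)^2/2}.
\end{aligned}$$

Multiply over the sample and apply Markov's inequality. Outside an event of probability $me^{-u}\le\delta$, every candidate that is a closed $d$-dimensional manifold satisfies

$$\|GZ'\|^2\le2d\sigma^2\|\theta_j(Y)\|^2+4\sigma^2u/n. \tag{16}$$

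We work on the intersection of this event with those of (14) and Theorem 2(i). It has probability at least $1-2\delta-1/n$, and does not depend on $b$ or $o$.

Put $\gamma=\varepsilon/107$ and $h=C_3(\sigma/\gamma+h_n)$, with $C_3$ large. Choose $c$ in (6) so small that Lemma 3 applies and gives $\sup\theta_j\le\gamma/8$. From here on, $C$ may depend on $\varepsilon$. By (16) and Lemma 3, every retained $j\le o$ satisfies

$$\|t_j\|\le\frac\gamma{10}\sqrt{A_j}+F,\qquad\text{where } F=C\big(\eta+\sigma\omega+\sigma\sqrt{u/n}\big). \tag{17}$$

To bound the second term of the slip, write

$$\pi_oX-\pi_o\pi_jX=t_o+(\pi_oY-\pi_o\pi_jY)+(\pi_o\pi_jY-\pi_o\pi_jX).$$

By (9), the last term has length at most $2|t_j|$.

For the middle term, apply Lemma 1 to $M_o$ and the points $\pi_jY$ and $Y$. The three distances in its hypothesis are at most $4b$, $2b$ and $2b$. The vector $\pi_jY-Y$ is normal to $M_j$ at $\pi_jY$, so

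$$|\pi_o\pi_jY-\pi_oY|\le2\big(\theta_j(Y)+\theta_o(Y)\big)|\pi_jY-Y|\le\frac\gamma2|\pi_jY-Y| .$$

Combining these bounds with (17) gives

$$s_{jo}\le5\|t_j\|+\|t_o\|+\frac\gamma2\sqrt{A_j}\le\gamma\sqrt{A_j}+\frac\gamma{10}\sqrt{A_o}+6F .$$

Since $A_j\le L_j$, we have $H\le\gamma\sqrt{R_o}/10+6F$. Theorem 2(i) now yields

$$R_{\hat\jmath}+R_*\le(2+107\gamma)R_o+\frac{18}\gamma(6F+\nu)^2 .$$

Because $u\le2\log(m/\delta)$, this is (7). ∎
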